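# When Is Generalized Bradley-Terry Prediction a Vote? A Classification of Codes for Analytic Decodings

Claude

*Autonomous unpublished manuscript*

## Abstract

For the "one-against-one" and "one-against-the rest" codes with equal weights, the class with the largest generalized Bradley-Terry estimate can be found by adding up votes. We ask which other codes have such a shortcut. We allow any code with at least three classes and no repeated game, and any positive weights. The decoding may add up any one real-analytic function, with positive derivative, of the binary outputs. We prove that agreement near the outputs of the uniform distribution is possible for exactly four families: one-against-one, one-against-the rest, nested dichotomies, and Hadamard codes. For these, suitable weights and decodings give agreement whenever the estimate is positive. If agreement is required for all outputs, only the Hadamard codes of order greater than four drop out.

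## 1 Introduction

Huang, Lin and Weng [7, 8] extended the Bradley-Terry model to games between teams and used it for multi-class probability estimates. A *code* on the classes $\{1,\dots,k\}$ is a list of $m\ge1$ games. Game $i$ opposes two disjoint nonempty teams $I_i^+$ and $I_i^-$, and its *lineup* is $I_i=I_i^+\cup I_i^-$. With $p(T)=\sum_{s\in T}p_s$, put
$$q_i^\pm=p(I_i^\pm),\qquad q_i=p(I_i),\qquad \theta_i(p)=q_i^+/q_i .$$
A binary classifier supplies an approximation $r_i\in(0,1)$ of $\theta_i$. Given weights $n_i>0$, an *estimate* is a solution of
$$\min_p\ l(p)=-\sum_{i=1}^m n_i\big(r_i\log\theta_i(p)+(1-r_i)\log(1-\theta_i(p))\big)\tag{1}$$
subject to $p\ge0$, $\sum_sp_s=1$ and all $q_i^\pm>0$. One predicts the class with the largest $p_s$.

The older way to predict a label needs no optimization [3, 1]. A *decoding* picks the class with the largest score
$$S_s(r)=\sum_{i:\,s\in I_i^+}c_i\,h(r_i)+\sum_{i:\,s\in I_i^-}c_i\,h(1-r_i).\tag{2}$$
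Throughout, $c_i>0$, and $h$ is real-analytic on $(0,1)$ with $h'>0$. Examples are voting ($h=r$) and the squared, logarithmic and exponential losses ($h=-(1-r)^2$, $\log r$, $-\sqrt{(1-r)/r}$). Adding a constant to $h$ accounts for a fixed loss charged to classes that sit out.

With equal weights, the two predictions coincide for one-against-one [4, 6] and for one-against-the rest [7, Theorem 3]. One might expect the same of every symmetric code, but this is false. Take $k=4$, $n_i=c_i=1$, $h=r$, and the following games.

| game | 1:234 | 2:134 | 3:124 | 4:123 | 12:34 | 13:24 | 14:23 |
|---|---|---|---|---|---|---|---|
| $r_i$ | .5775 | .2775 | .34 | .16 | .25 | .69 | .51 |

Here (1) is strictly convex, and its stationary point is $p=(.35,.15,.34,.16)$. The scores are $(4.25,\,3.25,\,4.255,\,3.535)$, so the predictions differ. Could another loss, or other weights, remove the disagreement?

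Earlier work on decodings mostly asks whether they are correct on *exact* outputs $r=\theta(p)$. For codes in which every class plays every game, voting is correct on exact outputs precisely when the codewords are equidistant (James and Hastie [9]). The code above is equidistant. Consistency of output codes is studied further in [13], and Kumoi [10] treats product decoding. For games between individuals, Szczecinski [14] gives conditions under which points reproduce the order of the estimated skills. These results do not say which codes allow agreement with (1) on inexact outputs.

In this paper we determine all such codes, over all choices of $n$, $c$ and $h$. Section 2 states the result. Sections 3–5 prove that the list is complete, and Section 6 treats estimates on the boundary.

## 2 Codes Whose Estimates Can Be Decoded

We assume that $k\ge3$ and that no game is repeated, in either orientation. Reversing a game and replacing $r_i$ by $1-r_i$ changes nothing, so we orient games as convenient. A game is *full* if every class plays, and *partial* otherwise. Let $\mathbf 1_T$ be the indicator vector of $T$, let $\mathbf 1$ be the all-ones vector, and put $z_i=\mathbf 1_{I_i^+}-\mathbf 1_{I_i^-}$. We also write
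$$\varphi(r)=h(r)-h(1-r).$$

The four families are as follows.

1. *One-against-one:* all games $\{s\}:\{t\}$.
2. *One-against-the rest:* all games between one class and its complement.
3. *Nested dichotomy:* one game at each internal node of a rooted binary tree whose leaves are the classes, played between the two subtrees.
4. *Hadamard:* $k-1$ full games for which $\mathbf 1,z_1,\dots,z_{k-1}$ are orthogonal.

A decoding *agrees with* (1) *at* $r$ if, for every estimate $p$, some class maximizes both $p_s$ and $S_s(r)$. Let $r^0_i=|I_i^+|/|I_i|$ be the outputs of the uniform distribution.

**Theorem 1** *A code admits weights $n$ and a decoding (2) that agree on a neighborhood of $r^0$ if and only if it belongs to one of the four families. For these families, $n$, $c$ and $h$ can be chosen so that agreement holds whenever the estimate is positive.*

Thus, for every other code and every $n,c,h$, the two predictions differ at outputs arbitrarily close to exact ones, however ties are broken.

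The "if" part collects known facts. Take $n_i=c_i=1$.

- For one-against-one and $h=r$, stationarity gives $S_s=\sum_{t\ne s}p_s/(p_s+p_t)$. These numbers are ordered like the $p_s$ [4, 6].
- For one-against-the rest, $S_s$ is $\varphi(r_s)$ plus a common term. Theorem 3 of [7] says that $r_s\ge r_t$ implies $p_s\ge p_t$.
- For a nested dichotomy, every $r$ is exact, and $h=\log$ gives $S_s=\log p_s$ [5].
- For a Hadamard code, the $\theta_i$ are affine coordinates on the simplex, so a positive estimate satisfies $\theta(p)=r$. Then $h=r$ gives $S_s=kp_s/2+\text{const}$, as in [11].

The converse is new. To prove it we impose the following in Sections 3–5.

**Assumption 1** *The decoding agrees with (1) on a neighborhood of $r^0$.*

## 3 Local Behavior of the Maximum Likelihood Estimator

Since $\theta$ is invariant under scaling, we rescale $p$ freely and represent the uniform distribution by $\mathbf 1$. Let $X=\mathbf 1^\perp$ and $L_{st}=\{p:p_s=p_t\}$. We write $x\equiv x'$ if $x-x'$ is a multiple of $\mathbf 1$. The coordinatewise product is $x\circ x'$, and $\mathrm{av}_i(x)$ is the mean of $x$ over $I_i$. One-variable analytic identities obtained on an interval are extended to $(0,1)$ without comment.

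Define
$$v_i(p)=\frac{\mathbf 1_{I_i^+}}{q_i^+}-\frac{\mathbf 1_{I_i^-}}{q_i^-},\qquad y_i(r_i)=\frac{\partial S}{\partial r_i}=c_i\big(h'(r_i)\mathbf 1_{I_i^+}-h'(1-r_i)\mathbf 1_{I_i^-}\big).$$
We abbreviate $v_i=v_i(\mathbf 1)\in X$, $y_i=y_i(r_i^0)$ and $\sigma_i=r_i^0(1-r_i^0)$. Direct calculation gives
$$\nabla l(p)=-\sum_in_i(r_i-\theta_i(p))v_i(p),\qquad \theta_i(\mathbf 1+x)=r_i^0+\frac{\sigma_i\,v_i\cdot x}{1+\mathrm{av}_i(x)}.\tag{3}$$
So $p$ is stationary exactly when the residual $r-\theta(p)$ lies in
$$N(p)=\Big\{\rho\in\mathbb R^m:\sum_in_i\rho_iv_i(p)=0\Big\}.$$
Put $N=N(\mathbf 1)$.

The first lemma is a standard fact about the braid arrangement [12].

**Lemma 1** *Let $Q:X\to\mathbb R^k$ be a homogeneous polynomial map of degree $d$, with $Q_s(x)=Q_t(x)$ whenever $x_s=x_t$. If $d=1$, then $Q(x)\equiv\lambda x$. If $d=2$, then $Q(x)\equiv\psi(x)x+\kappa\,x\circ x$. Here $\lambda,\kappa$ are constants and $\psi$ is linear.*

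*Proof.* Solve $Q_s(x)=\sum_{j<k}a_j(x)x_s^j$ by Cramer's rule. Each numerator vanishes when $x_s=x_t$, so it is divisible by the Vandermonde determinant. Hence $a_j$ is a homogeneous polynomial of degree $d-j$. ∎

**Lemma 2** *Under Assumption 1 the following hold.*

(a) *The $v_i$ span $X$, and $\sum_i\sigma_i(v_i\cdot x)y_i\equiv\lambda x$ for some $\lambda>0$.*

(b) *For $p\in L_{st}$ near $\mathbf 1$ and small $\rho\in N(p)$,*
$$S_s(\theta(p)+\rho)=S_t(\theta(p)+\rho).\tag{4}$$

(c) *For small $\rho\in N$, let $r=r^0+\rho$, and let $H(\rho)$ be the Hessian of $l$ at $\mathbf 1$. Then $H(\rho)$ is affine in $\rho$, annihilates $\mathbf 1$, and is positive definite on $X$. For some $\lambda(\rho)>0$ and all $i,j$,*
$$H(\rho)\,y_i(r_i)=\lambda(\rho)\,n_iv_i,\tag{5}$$
$$n_j\,v_j\cdot y_i(r_i)=n_i\,v_i\cdot y_j(r_j).\tag{6}$$

*Proof.* (a) If $r=\theta(p)$, then $p$ is an estimate. Suppose $p$ is near $\mathbf 1$ and $p_s=p_t$ exceeds all other coordinates. Perturbing $p$ makes either class the unique maximizer, so $S_s=S_t$ at $\theta(p)$. By analyticity, (4) holds with $\rho=0$.

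Lemma 1, applied to the linear part of $S(\theta(\mathbf 1+x))$, gives the formula in (a). Taking the trace on $\mathbb R^k/\mathbb R\mathbf 1$ gives $(k-1)\lambda=\sum_i\sigma_i\,v_i\cdot y_i>0$. Hence the $v_i$ span $X$.

(b) Normalize $\sum_sp_s=k$. By (a) and (3), $\|\theta(p)-r^0\|$ is at least a constant times $\|p-\mathbf 1\|$ on the feasible set. Up to a term free of $p$, $l$ is a weighted sum of the Kullback-Leibler divergences between $r_i$ and $\theta_i(p)$. So for $r$ near $r^0$, every $p$ with $l(p)\le l(\mathbf 1)$ is near $\mathbf 1$.

The matrix $H(0)=\sum_in_i\sigma_iv_iv_i^{\mathsf T}$ is positive definite on $X$. By the implicit function theorem, the estimate $\hat p(r)$ is unique and analytic near $r^0$, and it is the only stationary point near $\mathbf 1$. It is a submersion, because $\hat p(\theta(p))=p$.

Thus $\{\hat p_s=\hat p_t\}$ is locally a connected analytic hypersurface. As in (a), $S_s=S_t$ on its open part where these two coordinates exceed the others. Hence $S_s=S_t$ on all of it.

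(c) At $r=r^0+\rho$ all classes tie. By (b), $dS_s=dS_t$ on the hyperplane $d\hat p_s=d\hat p_t$. So modulo $\mathbf 1$, $dS$ factors through $d\hat p$, and Lemma 1 gives $dS\equiv\lambda(\rho)\,d\hat p$. By continuity $\lambda(\rho)>0$.

Differentiating $\nabla l=0$ gives $H(\rho)\,\partial\hat p/\partial r_i=n_iv_i$, and scale invariance gives $H(\rho)\mathbf 1=0$. This proves (5). Symmetry of $H(\rho)$ gives (6). ∎

We will use one more elementary fact.

(∗) Suppose $\sum_ia_iG(\theta_i)$, with $G$ analytic and all $a_i\ne0$, is constant on an open piece of a hyperplane. If there are at least three variables and the equation of the hyperplane involves all of them, then $G$ is affine.

To see this, solve for one variable and take a mixed derivative in two others.

## 4 Codes with $k-1$ Games

By Lemma 2(a), $m\ge k-1$. We begin with the case of equality.

**Lemma 3** *If $m=k-1$, the code is a nested dichotomy or a Hadamard code.*

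*Proof.* Let $\xi_1,\dots,\xi_{k-1}$ be the basis of $X$ with $\sigma_j\,v_j\cdot\xi_i=\delta_{ij}$. By Lemma 2(a), $y_i\equiv\lambda\xi_i$. So the level sets of $\xi_i$, in decreasing order of value, are $I_i^+$, the complement $R_i$ of $I_i$ (if nonempty), and $I_i^-$.

Expand $S(\theta(\mathbf 1+\sum_i\tau_i\xi_i))$ using (3), and apply Lemma 1 to the quadratic part. For $i\ne j$, the coefficient of $\tau_i\tau_j$ gives
$$2\kappa\,\xi_i\circ\xi_j+\big(\psi(\xi_j)+\lambda\,\mathrm{av}_i(\xi_j)\big)\xi_i+\big(\psi(\xi_i)+\lambda\,\mathrm{av}_j(\xi_i)\big)\xi_j\equiv0.\tag{7}$$

*Case $\kappa\ne0$.* By (7), $(\xi_i-a\mathbf 1)\circ(\xi_j-a'\mathbf 1)$ is a constant vector for some $a,a'$. If it were nonzero, $\xi_i$ would take two different constant values on the teams of game $j$. This contradicts $v_j\cdot\xi_i=0$. Hence the level sets $T_i=\{\xi_i=a\}$ and $T_j=\{\xi_j=a'\}$ cover all classes, and both are nonempty.

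If $T_i=R_i$ and $T_j=R_j$, the two lineups are disjoint. Otherwise one of the two sets, say $T_j$, is a team of its game. The opposing team lies in $T_i$, where $\xi_i-a\mathbf 1$ vanishes. Since $v_j\cdot\xi_i=0$, this vector sums to zero over $T_j$, which contains its support. It therefore takes both signs, so $T_i=R_i$ and $I_i\subseteq T_j$.

So any two lineups are disjoint, or one lies inside a team of the other game. By induction, at most $|I_i|-1$ games have their lineup inside $I_i$, with equality only if they form a nested dichotomy of $I_i$. Summing over the maximal lineups and using $m=k-1$ shows that the code is a nested dichotomy.

*Case $\kappa=0$.* By (7), $\mathrm{av}_j(\xi_i)$ has the same value for all $j\ne i$. Subtract this constant from $\xi_i$ to get $\eta_i$. As $v_j\cdot\xi_i=0$, the vector $\eta_i$ sums to zero over each team of each game $j\neq i$.

Choose $\omega\ne0$ orthogonal to all the $\eta_i$. The orthogonal complement of $\{\eta_i:i\ne j\}$ is a plane, so it is spanned by $\mathbf 1_{I_j^+}$ and $\mathbf 1_{I_j^-}$. It contains $\omega$ for every $j$. If $\omega$ had two distinct nonzero values, all games would coincide. So we may take $\omega=\mathbf 1_T$, and $T$ is a team or the lineup of every game.

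Suppose $T$ contains all classes. Then all games are full. By (4) at $p=\mathbf 1$, we have $\sum_ic_i\varphi(r_i^0)z_i\equiv0$. The $z_i$ are independent modulo $\mathbf 1$, so every $r_i^0=1/2$. Now $z_i\in X$, and both $v_i$ and $\xi_i$ are multiples of $z_i$. The code is Hadamard.

Otherwise some game $i$ involves a class outside $T$, and we may assume $I_i^+=T$. Since $\eta_i\perp\mathbf 1_T$, the vector $\eta_i$ is zero on $T$ and negative elsewhere. The other $k-2$ games therefore lie inside $T$, and so have lineup $T$. Their vectors $v_j$ are independent, so $T$ omits just one class $t$. For $k=3$ this is a nested dichotomy.

For $k\ge4$, fix $s\in T$ and orient the games $j\ne i$ so that $s\in I_j^+$. Their $\theta_j$ are free coordinates on $L_{st}$, and $w=p_s/p(T)$ is an affine function of them. Equation (4) reads
$$\sum_{j\ne i}c_jh(\theta_j)=c_i\,\varphi\big(w/(1+w)\big).$$
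As $h'>0$, $w$ depends on every $\theta_j$. A mixed derivative shows that the right side is affine in $w$. So $\varphi(r)=a+a'r/(1-r)$ with $a'\ne0$, which contradicts $\varphi(1-r)=-\varphi(r)$. ∎

## 5 Codes with More Games

When $m>k-1$, the code contains a *circuit*, that is, a minimal set of games whose vectors $v_i$ are dependent.

### 5.1 Circuits of Full Games

**Lemma 4** *A circuit $\Gamma$ of full games is the one-against-the rest code.*

*Proof.* There is a relation $\sum_{i\in\Gamma}\nu_iz_i\equiv0$ with all $\nu_i\ne0$. Normalize $\sum_sp_s=1$. For a full game,
$$\theta_i(1-\theta_i)\,v_i(p)=\tfrac12\big(z_i-(z_i\cdot p)\mathbf 1\big).\tag{8}$$
Hence $\rho_i=\tau\nu_i\theta_i(1-\theta_i)/n_i$ defines an element of $N(p)$ supported on $\Gamma$.

Let $\Gamma_{st}$ consist of the games of $\Gamma$ that oppose $s$ and $t$. Differentiating (4) $d$ times in $\tau$ gives, on $L_{st}$,
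$$\sum_{i\in\Gamma_{st}}c_iz_{is}(\nu_i/n_i)^d\,G_d(\theta_i)=0,\qquad G_d(r)=(r(1-r))^d\varphi^{(d)}(r).\tag{9}$$
Both $G_1$ and $G_3$ are invariant under $r\mapsto1-r$. If $G_1$ is constant, then $G_3$ is a nonzero multiple of $r^3+(1-r)^3$. So one of the two is not affine, and we use that one in (9).

Suppose $\Gamma_{st}$ is a nonempty proper subset of $\Gamma$. Its $\theta_i$ are independent affine functions of $p$, so on $L_{st}$ they satisfy at most one affine relation. By (9) none of them can vary alone. So there is such a relation, and it involves all of them. Thus $e_s-e_t\equiv\sum_{i\in\Gamma_{st}}a_iz_i$ with all $a_i\ne0$.

By (∗) there are at most two terms. There are at least two, since $e_s-e_t$ takes three values. Orient both games $i,j$ with $s$ on the positive side. Coordinates $s$ and $t$ show that $e_s-e_t=a_iz_i+a_jz_j$ with $a_i+a_j=1$. The other coordinates then show that $z_j=-z_i$ off $\{s,t\}$. So the transposition $(s\,t)$ exchanges the two games.

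Suppose next that $\Gamma_{st}=\Gamma$. Any third class $s'$ is a teammate of $s$ or $t$, say of $s$, in some game of $\Gamma$. The image of this game under $(s'\,t)$ has $s$ and $t$ as teammates, so it is not in $\Gamma$. By the previous paragraph, $\Gamma_{s't}=\Gamma$. Thus every class is always with $s$ or always with $t$, and all games of $\Gamma$ coincide. This is impossible.

Hence $\Gamma$ is invariant under all permutations. It has at most $k$ games. Orbits of full games with no singleton team have more than $k$ members, except for the three independent games when $k=4$. The lemma follows. ∎

### 5.2 Polynomial Decodings

**Lemma 5** *The function $h$ is affine in either of the following cases.*

(a) *There is a partial game $i$ such that, for every $j\ne i$, the vectors other than $v_i,v_j$ span $X$.*

(b) *The code contains $A:B$, $A:R$ and $B:R$ for some partition $A,B,R$ of the classes.*

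*Proof.* (a) For each $j\ne i$ there is $\rho\in N$ with $\rho_i=1$ and $\rho_j=0$. By (6), $v_j\cdot y_i(r)$ does not depend on $r$. These $v_j$ span $X$, so $y_i(r)$ is constant modulo $\mathbf 1$. It vanishes outside $I_i$, so $h'$ is constant.

(b) Number the games $1,2,3$, and take $s\in A$, $t\in B$. For every $p$, the vector $(1/n_1,-1/n_2,1/n_3,0,\dots,0)$ lies in $N(p)$. So (4) gives
$$\frac{c_1}{n_1}\varphi'(\theta_1)=\frac{c_2}{n_2}h'(\theta_2)+\frac{c_3}{n_3}h'(\theta_3)\quad\text{on }L_{st}.$$
Scale the coordinates in $R$ and differentiate. With $G(r)=r(1-r)h''(r)$, we get
$$\frac{c_2}{n_2}G(\theta_2)+\frac{c_3}{n_3}G(\theta_3)=0.$$
If $A$ and $B$ are singletons, then $\theta_2=\theta_3$. Otherwise $\theta_2$ and $\theta_3$ vary independently on $L_{st}$. In both cases $G=0$. ∎

Logarithms of pairwise nonproportional linear forms are linearly independent modulo rational functions. We use this below to separate the terms of (4).

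**Lemma 6** *Suppose the code has a partial game, and $h(r)=a\log r+P(r)$, where $P$ is a polynomial and $P(r)-P(1-r)$ is not identically zero. Then $h$ is affine and the code is one-against-one.*

*Proof.* In (4) with $\rho=0$, the contribution of $P$ to $S_s-S_t$ must be constant on $L_{st}$. Group its terms by their denominators $q_i$. Two lineups have proportional totals on $L_{st}$ only if they are equal or are exchanged by $(s\,t)$. Different groups have different poles, so the sum over each group is constant.

*Step 1. If a set $U$ of size $k'<k$ is a lineup, then so is every set of size $k'$.*

Let $s\in U$ and $t\notin U$, and suppose the image of $U$ under $(s\,t)$ is not a lineup. Orient the games on $U$ so that $s\in I_i^+$. Then $\sum_{I_i=U}c_iP(\theta_i)$ is constant. But along the direction $e_s-\mathbf 1_U/k'$ in $\mathbb R^U$, all these $\theta_i$ increase linearly, so their leading terms cannot cancel. Repeating the exchange gives all sets of size $k'$.

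*Step 2. For each such $U$, the vector $\mathbf 1_U$ and the $z_i$ with $I_i=U$ span $\mathbb R^U$.*

Let $d$ be the degree of $P(r)-P(1-r)$, which is odd. For $s,t\in U$, the highest pole of the group of $U$ gives
$$\sum_{I_i=U}c_i(z_{is}-z_{it})(z_i\cdot p)^d=0\quad\text{whenever }p(U)=0,\ p_s=p_t.$$
Suppose a nonzero $x\in\mathbb R^U$ is orthogonal to $\mathbf 1_U$ and to all these $z_i$. If $x_s\ne x_t$, adding multiples of $x$ to $p$ removes the condition $p_s=p_t$. Such pairs connect $U$. So $\sum c_i(z_i\cdot p)^dz_i$ is a multiple of $\mathbf 1_U$ whenever $p(U)=0$. Its inner product with $p$ gives $\sum c_i(z_i\cdot p)^{d+1}=0$ for all such $p$, which is impossible.

*Step 3. The function $h$ is affine.*

For $k=3$, use Step 1 and Lemma 5(b). For $k\ge4$, every split of the classes into two nonempty parts is crossed by at least
$$\binom{k}{k'}-\binom{k-1}{k'}\ge k-1\ge3$$
lineups of size $k'$. So after any two games are deleted, the untouched lineups still connect all classes. By Step 2 the remaining $v_i$ span $X$, and Lemma 5(a) applies.

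*Step 4. We have $k'=2$.*

Now (4) gives $\sum_ic_i(z_{is}-z_{it})\rho_i=0$ on $N(p)$. Put $\delta_i=c_i/n_i$. By duality, for each $p\in L_{st}$ near $\mathbf 1$ there is a vector $x$ with
$$v_i(p)\cdot x=\delta_i(z_{is}-z_{it})\quad\text{for all }i.\tag{10}$$
On a lineup $U$ of size $k'$, put $Q^U=\big(p(U)\,x-x(U)\,p\big)|_U$. Its coordinates sum to zero, and (10) becomes
$$Q^U(I_i^+)=\delta_i(z_{is}-z_{it})\,q_i^+q_i^-\qquad(I_i=U).\tag{11}$$
By Step 2, the coordinates of $Q^U$ are therefore quadratic forms in $p$.

Suppose $k'\ge3$, and choose $U$ with $s\in U$, $t\notin U$. Given $s'\in U\setminus\{s\}$, obtain $U'$ by replacing a third member of $U$ by $t$. Then
$$\frac{p_sQ^U_{s'}-p_{s'}Q^U_s}{p(U)}=p_sx_{s'}-p_{s'}x_s=\frac{p_sQ^{U'}_{s'}-p_{s'}Q^{U'}_s}{p(U')}.$$
The two denominators are not proportional on $L_{st}$. So the left numerator vanishes when $p(U)=0$. Hence $Q^U=\mu(p)\,p|_U$ at a generic point of that hyperplane.

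With $s\in I_i^+$, equation (11) now gives $\delta_iq_i^+=-\mu(p)$ for every game on $U$. All these forms $q_i^+$ are thus proportional on $\{p\in\mathbb R^U:p(U)=0\}$, a space of dimension at least two. This contradicts Step 2.

*Step 5. There is no full game.*

We have shown that the partial games are exactly the one-against-one games. Subtracting a multiple of $p$, we may assume by (10) that $x$ vanishes off $\{s,t\}$. Then $x_s=\delta p_s$ and $x_t=-\delta'p_s$, with constants $\delta,\delta'>0$. For a full game opposing $s$ and $t$, (10) says that $p_s(\delta/q_i^++\delta'/q_i^-)$ is constant on $L_{st}$. Increasing a third coordinate contradicts this. ∎

### 5.3 Circuits Containing a Partial Game

**Lemma 7** *If a circuit $\Gamma$ contains a partial game, the code is one-against-one.*

*Proof. Step 1. A symmetry of $h'$.*

Let $i\in\Gamma$ be partial, and let $\rho\in N$ have support $\Gamma$. Diagonalize the pencil $H(\tau\rho)$ on $X$. By (5),
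$$y_i(r_i^0+\tau\rho_i)\equiv\lambda(\tau\rho)\sum_\mu\frac{\zeta_\mu}{1+\mu\tau},$$
with distinct numbers $\mu$ and independent vectors $\zeta_\mu\in X$. The left side stays in a fixed plane, and the functions $1/(1+\mu\tau)$ are independent. So there are at most two terms.

Modulo $\mathbf 1$, the vector $y_i(r)$ is therefore a scalar multiple of a vector affine in $r$. Compare its coordinates on the two teams with a coordinate outside $I_i$. This shows that $h'(r)/h'(1-r)$ is a ratio of affine functions.

Put $u=2r-1$. The ratio equals $1$ at $u=0$ and is inverted by $u\mapsto-u$. So it is $(1+bu)/(1-bu)$ for some $b$. Hence, for an even positive function $f$ and every game $j$,
$$h'(r)=(1+bu)f(u),\qquad y_j(r)=c_jf(u)\big(z_j+bu\,\mathbf 1_{I_j}\big).\tag{12}$$

If $f$ is constant, $h$ is an increasing polynomial, and Lemma 6 finishes the proof. We now assume that $f$ is not constant and derive a contradiction. In particular, $h$ is not affine.

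*Step 2. No three games share a team.*

Let $g_{ij}=v_i^{\mathsf T}H(0)^{-1}v_j$, with the inverse taken on $X$. By (5), $g_{ij}$ has the sign of $v_j\cdot y_i$.

Let $i\ne j$ and $g_{ij}\ne0$. Suppose some $\rho\in N$ has $\rho_j=0\ne\rho_i$. By (6) and (12), the product of $f$ with an affine function is a nonzero constant. As $f$ is even, it is then constant. So no such $\rho$ exists, and by symmetry the functionals $\rho_i$ and $\rho_j$ on $N$ have the same kernel.

Give $\mathbb R^m$ the inner product $\sum_in_i\rho_i\rho_i'/\sigma_i$. The orthogonal projection $\rho^j$ of the $j$th unit vector onto $N$ has coordinates $\delta_{ij}-\sigma_in_jg_{ij}$. It represents the functional $n_j\rho_j/\sigma_j$ on $N$, and
$$\langle\rho^i,\rho^j\rangle=-n_in_jg_{ij}\qquad(i\ne j).$$
So any two of these vectors are orthogonal or parallel. For any three games, numbered $1,2,3$, it follows that
$$g_{12}\,g_{23}\,g_{31}\le0.\tag{13}$$

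If $I_i^-=I_j^-$, then $v_j\cdot y_i>0$, because $y_i$ is negative on that team and nonnegative elsewhere. So (13) excludes three games with a common team.

*Step 3. We have $k\ge4$.*

Let $k=3$. The six possible games have pairwise nonparallel vectors in the plane $X$. Lemma 5(a) excludes $m\ge4$. So $m=3$, and $N$ is a line of full support. The $\rho^i$ are then nonzero and parallel, so every $g_{ij}$ is nonzero.

The games $1:2$ and $3:12$ have $g_{ij}=0$, so the code contains exactly one game from each of the three couples of this kind. Three partial games are excluded by Lemma 5(b). Two partial games give the code $1:2$, $1:3$, $1:23$, which Step 2 excludes. One partial game gives $1:2$, $1:23$, $2:13$. In that order $g_{12}>0$, $g_{23}<0$ and $g_{31}<0$, contrary to (13).

*Step 4. The function $h$ is a finite linear combination of*
$$1,\quad\log r,\quad\log(1-r),\quad r^d,\quad r^{-d},\quad(1-r)^{-d}\qquad(d=1,2,\dots).\tag{14}$$

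We choose a partial game $A:B$ and classes $s\in A$, $t\notin A\cup B$, such that the image of the game under $(s\,t)$ is not in the code. If some partial game has a team with at least two members, take that team as $A$, fix $t$ and vary $s$. Otherwise take any partial game and vary $t$. In both cases there are two different images with team $B$, so by Step 2 one is missing.

Put $\alpha=p(A)$ and $\beta=p(B)$. Let $j$ be another game in which $s$ and $t$ are not teammates. We claim that on $L_{st}$, the span of $q_j^+,q_j^-$ contains no form $\mu\alpha+\mu'\beta$ with $\mu,\mu'$ nonzero and distinct.

Otherwise some combination $w$ of $\mathbf 1_{I_j^+}$ and $\mathbf 1_{I_j^-}$ equals $\mu\mathbf 1_A+\mu'\mathbf 1_B$ off $\{s,t\}$, and has $w_s+w_t=\mu$.

- If $|A|\ge2$, the nonzero values of $w$ are $\mu$ and $\mu'$. So $(w_s,w_t)$ is $(\mu,0)$, $(0,\mu)$ or $(\mu',\mu')$. These give the game $A:B$, its missing image, or a game in which $s$ and $t$ are teammates.
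- If $|A|=1$, all partial games are between singletons. A partial $j$ must then be $A:B$ or its image. For a full $j$, the vector $w$ vanishes at a fourth class, so its only nonzero value is $\mu'$. This forces $w_s=w_t=\mu'$, and $s,t$ are teammates.

The claim follows. So for each such $j$ there is a direction in $L_{st}$ that fixes $q_j^\pm$, moves $(\alpha,\beta)$, and fixes one of $\alpha$, $\beta$, $\alpha+\beta$.

Games in which $s$ and $t$ are teammates cancel in (4). Differentiate (4), with $\rho=0$, once in each of the chosen directions. Only the game $A:B$ survives:
$$\partial_\beta^{d_0}\,\partial_\alpha^{d_1}\,(\partial_\alpha-\partial_\beta)^{d_2}\;h\Big(\frac{\alpha}{\alpha+\beta}\Big)=0.$$
We may assume $d_0,d_1,d_2\ge1$. By homogeneity this is a linear differential equation for $h$ of order $d_0+d_1+d_2$, regular on $(0,1)$. It is solved by $1$, $\log r$ and $\log(1-r)$, together with $r^{-d}$ for $d<d_0$, $(1-r)^{-d}$ for $d<d_1$, and $r^d$ for $d<d_2$. These are $d_0+d_1+d_2$ independent solutions, which proves (14).

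*Step 5. The function $h$ is regular at $r=1$.*

Otherwise let $d$ be the order of its pole there, with $d=0$ if only the logarithm occurs. Take a partial game $A:B$, and let $R$ be the set of remaining classes. Orient all games with team $B$ so that $I_j^-=B$. For $s\in A$ and $t\in R$, the leading singular terms of (4) along $p(B)=0$ give
$$\sum_{j:\,I_j^-=B,\ s\in I_j^+}c_j(q_j^+)^d=\sum_{j:\,I_j^-=B,\ t\in I_j^+}c_j(q_j^+)^d\quad\text{on }L_{st}.$$
The left side is positive for positive $p$. So there is a second game $T:B$. By Step 2 it is the only other one, and hence $R\subseteq T$. If some $s\in A$ belonged to $T$, the left side would exceed the right. Thus $T=R$.

In the same way $A:R$ is a game. Lemma 5(b) now makes $h$ affine, a contradiction.

*Step 6. We have $h=a\log r+\mathrm{const}$.*

By (12), $(1-bu)h'(r)=(1+bu)h'(1-r)$. With Step 5, this shows that $h'$ has at most a simple pole at $0$, and has one only if $b=-1$. So $h=a\log r+P(r)$ for a polynomial $P$.

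If $a=0$, Lemma 6 makes $h$ affine. If $a\ne0$, then $b=-1$ gives $rP'(r)=(1-r)P'(1-r)$. So the derivative of $P(r)-P(1-r)$ is $P'(r)/(1-r)$. Lemma 6 again makes $h$ affine, unless $P$ is constant.

*Step 7. The logarithm is impossible.*

Absorb $a>0$ into the $c_i$. Then $y_i(\theta_i(p))=c_iq_iv_i(p)$. Put $\gamma_i=c_i|I_i|/n_i$. By (5), $v_i$ is an eigenvector of $H(0)$ with eigenvalue $\lambda(0)/\gamma_i$. Eigenspaces are orthogonal, so $\gamma_i$ has a single value $\gamma$ on the circuit $\Gamma$. Let $E\subseteq X$ be the corresponding eigenspace.

Take $\rho\in N$ with support $\Gamma$. The spaces $N(p)$ have constant dimension near $\mathbf 1$, so $\rho$ extends to an analytic family $\rho(p)\in N(p)$. Define
$$Z(p)=\sum_i\rho_i(p)\,y_i(\theta_i(p))=\sum_in_i\rho_i(p)\big(\gamma_i\,\mathrm{av}_i(p)-\gamma\big)v_i(p).$$
By (4), $Z_s=Z_t$ on $L_{st}$. The derivative of $Z$ at $\mathbf 1$ in a direction $x\in X$ is $\gamma Kx$ plus a combination of the $v_i$ with $\gamma_i\ne\gamma$, where
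$$Kx=\sum_{i\in\Gamma}n_i\rho_i\,\mathrm{av}_i(x)\,v_i\in E.$$
By Lemma 1 this derivative is a scalar multiple of the identity on $X$. So $K$ is a multiple of the orthogonal projection onto $E$. But $\mathrm{av}_i(v_i)=0$, so $K$ has trace zero. Hence $K=0$.

The linear relation on a circuit is unique up to a factor. Therefore $\mathrm{av}_i(x)$ is the same for all $i\in\Gamma$, and the games of $\Gamma$ have a common lineup $U$. It omits some class $t$. Along $r^0+\tau\rho$, the score $S_t$ is constant, while $S_s$ is strictly concave for $s\in U$. This contradicts (4). ∎

*Proof of Theorem 1.* Sufficiency was shown in Section 2. Conversely, $m\ge k-1$ by Lemma 2, and Lemma 3 covers $m=k-1$. If a partial game lies in a circuit, Lemma 7 applies. In the remaining case a circuit exists, and by Lemma 4 every circuit is the one-against-the rest code. Its vectors span $X$, so any further game would create a different circuit. Hence there is none. ∎

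## 6 Estimates on the Boundary

For the first three families the estimate is always positive. For a Hadamard code it can have zero coordinates, and this changes the answer.

**Theorem 2** *A code admits weights $n$ and a decoding (2) that agree at every $r\in(0,1)^m$ if and only if it is one-against-one, one-against-the rest, a nested dichotomy, or the Hadamard code with $k=4$.*

*Proof.* By Theorem 1, only Hadamard codes need attention. Their order is a multiple of four. Normalize $\sum_sp_s=1$, so that $l$ is strictly convex.

Let $k=4$, $n_i=c_i=1$ and $h=r$. Number the two games that oppose $s$ and $t$ as $1,2$, with $s$ on the positive side. Then
$$S_s-S_t=2(r_1+r_2-1),\qquad p_s-p_t=\theta_1+\theta_2-1.$$
Exchanging $p_s$ and $p_t$ changes $l$ by
$$(r_1+r_2-1)\log\frac{\theta_1\theta_2}{(1-\theta_1)(1-\theta_2)}.$$
At the estimate this change is nonnegative, and the logarithm has the sign of $p_s-p_t$. So $S_s>S_t$ implies $p_s\ge p_t$, which gives agreement.

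Now let $k\ge8$, and suppose some $n,c,h$ give agreement everywhere. Let $C$ be the set of the $k/2$ games that oppose $s$ and $t$. Since $e_s-e_t=\frac2k\sum_{i\in C}z_{is}z_i$, on $L_{st}$ the $\theta_i$ with $i\in C$ satisfy exactly one affine relation, and it involves all of them. By (4) and (∗), $\varphi$ is affine. So $S_s-S_t$ is affine in $r$, and it vanishes at $\theta(p)$ for all $p\in L_{st}$.

Fix a third class $s'$ and $0<\varepsilon<\min_in_i$. For $p$ with $p_{s'}=0$ and all other coordinates positive, set
$$r_i=\theta_i-\varepsilon z_{is'}\theta_i(1-\theta_i)/n_i.$$
By (3), (8) and orthogonality, $\nabla l(p)=\frac{\varepsilon k}{2}e_{s'}$. So $p$ is the estimate for these outputs. Agreement forces $S_s(r)=S_t(r)$ whenever $p_s=p_t$ exceeds the other coordinates. That is,
$$\sum_{i\in C}\frac{c_i}{n_i}z_{is}z_{is'}\,\theta_i(1-\theta_i)=0.$$
The expansion of $e_{s'}$ in the basis $\mathbf 1,z_1,\dots,z_{k-1}$ involves games outside $C$. Hence the condition $p_{s'}=0$ imposes no further relation on the $\theta_i$ with $i\in C$. By (∗), $r(1-r)$ is affine, which is false. ∎

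The form of (2) matters. Our theorems do not cover nonanalytic rules such as Hamming or hinge decoding. The list also grows if every team in every game may use its own function. For example, take a Hadamard code on a set $T$ of $k-1$ classes and add the game $\{t\}:T$. For positive estimates, affine points in the Hadamard games add up to $p_s/p(T)$, and the odds in the last game equal $p_t/p(T)$. We do not classify this wider class of rules.

In summary, the two known cases in which the generalized Bradley-Terry prediction is a vote belong to a complete list of four. For every other code without repeated games, including each dense or sparse code of [7] that is not on the list, solving (1) gives a classifier that no decoding (2) reproduces.
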